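# Basins of attraction of large dynamical systems on directed Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neri and Metz found that a fixed point of a dynamical system on a directed random graph can remain linearly stable as the number of nodes $n$ diverges. We determine how far this stability extends to perturbations of finite size. We consider directed Erdős–Rényi graphs with mean degree $c$, decay rate $d$, and independent couplings $J$ that have all moments finite and are either symmetrically distributed or nonnegative. We work in the linearly stable phase and condition on every cycle having gain less than one. Let $\alpha<\beta$ be the endpoints of the interval of $s\ge1$ on which $c\langle|J|^s\rangle<d^s$. For the on-site nonlinearity $y_j^2$, we prove that the largest $\ell^p$ ball around the fixed point inside its basin of attraction has radius $n^{-\gamma_p+o(1)}$, where
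$$\gamma_p=\frac1\beta+\Big(1-\frac1p-\frac1\alpha\Big)_+ .$$
The lower bound on the radius holds for a general class of local, quadratically bounded nonlinearities. The basin can therefore shrink as a power of $n$ inside the stable phase, with an exponent that is not determined by the moments governing linear stability.

## I. Introduction

Ecosystems, neural circuits and financial networks must recover from disturbances that are small but not infinitesimal. Since the work of May [1], their stability has mostly been studied through the eigenvalues of a random Jacobian. These show whether some neighbourhood of a fixed point is attracted to it, but not how large the neighbourhood is.

We write the deviation $y\in\mathbb R^n$ from a fixed point as the solution of
$$\partial_t y_j=-d\,y_j+\sum_k A_{jk}y_k+N_j(y),\tag{1}$$
where $A$ is the weighted adjacency matrix of a directed random graph and $N$ collects the nonlinear terms. Neri and Metz [2] analysed the linear part with the cavity method. For Erdős–Rényi graphs with mean degree $c>1$, their criterion for stability is
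$$d>\max\big\{c\langle J\rangle,\sqrt{c\langle J^2\rangle}\big\},\tag{2}$$
unless a cycle provides strong feedback. This criterion does not involve $n$, so arbitrarily large systems can be stable. It is also universal, since it involves only two moments of the couplings.

Upper bounds on the spectral edge of sparse directed graphs were proved in Refs. [3,4], and lower bounds are the subject of Refs. [5,6]. Tarnowski, Neri and Vivo [7] computed the linear response to a random perturbation in the limit $n\to\infty$ and found it universal too. These works do not bound the basin of attraction. In hydrodynamics, it is well known that non-normality can shrink a basin, and the rate is called a threshold exponent [8,9]. A similar effect has been observed on non-normal networks [10]. We know of no earlier determination of this exponent for sparse random graphs.

In this paper we determine it, in every $\ell^p$ norm, for directed Erdős–Rényi graphs whose couplings have all moments finite and are symmetrically distributed or nonnegative. For these couplings the result covers the whole phase (2), conditionally on the absence of a strong cycle. We prove recovery below the threshold for a general class of nonlinearities. For $N_j=y_j^2$, we construct an unbounded solution just above it.

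The result limits both conclusions of Ref. [2]. First, in this model the dependence on $n$ reappears in the size of the tolerable perturbations. With centred Gaussian couplings, for instance, a perturbation of a single node that vanishes as a power of $n$ destabilizes the system, however large $d$ is. Second, the exponent is not universal. It varies continuously while $c$, $d$, $\langle J\rangle$ and $\langle J^2\rangle$ stay fixed.

The roots of $c\langle|J|^s\rangle=d^s$ are familiar from linear recursions on random trees. There the lower root is an index of stable laws [11] and the upper root is a tail index [12]. Related moment conditions govern eigenvector localization [13]. Our walk counting follows the trace method for graphs with well separated cycles [3,14], and our paths are built from tilted blocks, as for branching random walks [15]. The main additional steps are a weighted estimate on the finite graph that controls the nonlinearity without loss in the exponent, and a comparison argument that follows the solution beyond the linear regime.

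Section II defines the model and Sec. III states the theorems. Section IV draws the consequences for the phase diagram, and Sec. V is a discussion. Appendices A–C prove recovery, and Appendices D and E prove escape.

### A. Notation

Both $\langle\cdot\rangle$ and $\mathbb E$ denote expectation. Products, quotients and powers of vectors are entrywise, and $s'=s/(s-1)$. We write $X\prec Y$ if $X\le(\log n)^CY$ for some constant $C$ and all large $n$. A statement holds *whp on* an event if the probability that the event occurs and the statement fails tends to zero.

## II. System setup and definitions

### A. Random matrices

Fix $c,d>0$. Each arc $j\to k$ with $j\ne k$ is present independently with probability $c/n$. The entries $A_{jk}$ are independent copies of $J$ on the arcs and zero elsewhere. Arcs thus point from a node to its inputs. We assume that all moments of $J$ are finite and that one of the following holds:

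- **(S)** $J$ and $-J$ have the same law, and $c\langle J^2\rangle<d^2$.
- **(P)** $J\ge0$ and $c\langle J\rangle<d$.

### B. Ensemble parameters

For $\lambda$ near $d$, let
$$m_\lambda(s)=\frac{c\langle|J|^s\rangle}{\lambda^s},\qquad \alpha_\lambda=\inf\{s\ge1:m_\lambda(s)<1\},\qquad \beta_\lambda=\sup\{s\ge1:m_\lambda(s)<1\}.$$
Since $\log m_\lambda$ is convex in $s$, both $\alpha_\lambda$ and $1/\beta_\lambda$ are continuous at $\lambda=d$. In the main text, $\alpha=\alpha_d$ and $\beta=\beta_d$. We have $\alpha<2<\beta$ in case (S) and $\alpha=1<\beta$ in case (P). Moreover, $\beta$ is finite exactly when $\mathbb P(|J|>d)>0$.

### C. Gains and cycles

Walks follow the arcs, and a path is a walk without repeated nodes. The *gain* of a walk $\omega$ at level $\lambda$ is
$$\Gamma_\lambda(\omega)=\prod_{e\in\omega}|A_e|/\lambda .$$
Let $\mathcal C_\lambda$ be the event that every directed cycle has gain less than one at level $\lambda$. Conditioning on $\mathcal C_d$ removes the strong feedback loops discussed in Ref. [2].

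This event is certain if $|J|<d$. In general, a given cycle of length $r$ has gain at least one with probability at most $(m_d(s)/n)^r$, and there are at most $n^r/r$ such cycles. Harris' inequality then gives $\liminf\mathbb P(\mathcal C_d)\ge1-m_d(s)>0$ for $\alpha<s<\beta$.

### D. Nonlinearities and basins

We call $N$ *admissible* if it is locally Lipschitz and, for a constant $C$ independent of $n$,
$$|N_j(y)|\le C\Big(|y_j|+\sum_k|A_{jk}||y_k|\Big)^2.\tag{3}$$
Examples are $N_j=y_j^2$, the Lotka–Volterra term $y_j[(A-d)y]_j$, and the epidemic term $-y_j(Ay)_j$.

The *basin radius* $r_p$ is the supremum of the $r$ for which every solution with $\|y(0)\|_p\le r$ tends to zero.

## III. Basins of attraction on large directed graphs

For $1\le p\le\infty$, set
$$\gamma_p=\frac1\beta+\Big(1-\frac1p-\frac1\alpha\Big)_+ .\tag{4}$$

**Theorem 1 (recovery).** *In the ensemble of Sec. II A, let $N$ be admissible, and fix $p$ and $\epsilon>0$. Then whp on $\mathcal C_d$, every solution of (1) with $\|y(0)\|_p\le n^{-\gamma_p-\epsilon}$ satisfies $\|y(t)\|_\infty\le n^{-\epsilon/2}$ for all $t\ge0$ and tends to zero exponentially.*

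**Theorem 2 (escape).** *In the same ensemble, let $N_j(y)=y_j^2$, and fix $p$ and $\epsilon>0$. Then whp on $\mathcal C_d$, some solution with $\|y(0)\|_p\le n^{-\gamma_p+\epsilon}$ is unbounded in forward time. If $1/p+1/\alpha\ge1$, then $y(0)$ can be supported on one node.*

Hence, for $N_j=y_j^2$ and conditionally on $\mathcal C_d$,
$$\frac{\log r_p}{\log n}\longrightarrow-\gamma_p\quad\text{in probability}.\tag{5}$$

The two terms of (4) correspond to the two parts of an amplifier contained in the graph. Somewhere there is a path of gain about $n^{1/\beta}$. If $\alpha>1$, the input end of this path is fed by a tree with nearly $n$ leaves, each attached with gain about $n^{-1/\alpha}$. Suitable signs on the leaves make their contributions add up.

## IV. Stability of complex systems against finite perturbations

The statements of this section concern $N_j=y_j^2$, conditionally on $\mathcal C_d$.

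### A. Phase diagram

For perturbations bounded node by node, the stable phase splits into four regions, with the following values of $\gamma_\infty$.

| | $c\langle\lvert J\rvert\rangle\le d$ | $c\langle\lvert J\rvert\rangle>d$ |
|---|---|---|
| $\mathbb P(\lvert J\rvert>d)=0$ | $0$ | $1-1/\alpha$ |
| $\mathbb P(\lvert J\rvert>d)>0$ | $1/\beta$ | $1-1/\alpha+1/\beta$ |

The basin shrinks polynomially in three of them. In the Euclidean norm, $\gamma_2=1/\beta$ throughout.

### B. Examples

For $J=\pm1$ with equal probabilities and $\sqrt c<d<c$, no conditioning is needed, and
$$r_\infty=n^{-1+\log d/\log c+o(1)},\qquad r_2=n^{o(1)}.$$

For centred Gaussian couplings, $\beta$ is finite for every $d$ in the stable phase. With unit variance, $c=2$ and $d=6^{1/4}$, we obtain $r_2=n^{-1/4+o(1)}$.

### C. Loss of universality

Fix $c\ge1$, $d$, and a variance $0<v^2<d^2/c$. For $x>d$, let $J=\pm x$ with probability $v^2/(2x^2)$ each, and $J=0$ otherwise. The quantities in (2) do not depend on $x$, but
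$$\beta=2+\frac{\log[d^2/(cv^2)]}{\log(x/d)}.$$
Thus $\gamma_2$ takes every value in $(0,1/2)$ at a single point of the linear phase diagram.

## V. Discussion

For a symmetric matrix with largest eigenvalue $\lambda_{\max}<d$, differentiating $\|y\|_2^2$ shows that $r_2\ge d-\lambda_{\max}$ when $N_j=y_j^2$. A spectral gap then guarantees a basin of fixed size. On directed graphs it does not. By Theorem 1, the linear stability of Ref. [2] extends to perturbations of size $n^{-\gamma_p-\epsilon}$. By Theorem 2, no smaller exponent works for all admissible nonlinearities.

Particular nonlinearities, such as saturating ones, may have larger basins. We have not treated other degree distributions, couplings that are neither symmetrically distributed nor nonnegative, or realizations outside $\mathcal C_d$. The factor $n^{o(1)}$ also remains undetermined.

## Appendix A: Weighted counts of walks

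In Appendices A–C, we fix $\lambda$ and $s\in[1,2)$ with $m_\lambda(s)<1$, taking $s=1$ in case (P). We write $\beta=\beta_\lambda$, fix $\eta>0$ with $s/\beta+3\eta<1$, and put
$$H=n^{s/\beta+\eta}.$$
Choose $s_1\in(s,\beta)$ with $s/s_1<s/\beta+\eta$. Then take any $\lambda_0<\lambda_1<\lambda$ close enough to $\lambda$ that $m_{\lambda_0}(s)<1$ and $m_{\lambda_0}(s_1)<1$. Define
$$M_{jk}=|A_{jk}/\lambda_0|^s,\qquad Q_{jk}=|A_{jk}/\lambda_1|^s,\qquad M(\omega)=\prod_{e\in\omega}M_e .$$
A walk is *short* if its length is at most $\Lambda\log n$, where the constant $\Lambda$ is as large as needed. Constants in $O(\eta)$ are absolute in these three appendices.

Let $\ell_0=\lfloor\epsilon_0\log n\rfloor$, with $\epsilon_0=\epsilon_0(c)>0$ small. A weighted graph is *good* if:

1. every walk has $M(\omega)\le H$;
2. for each $r\le\ell_0$, at most two walks of length $r$ lead from a given node to a given node.

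Goodness passes to subgraphs. Cutting a walk into pieces of length at most $\ell_0$ gives the following fact.

$(\ast)$ *In a good graph, the number of short walks inside a given set of $O(\log n)$ nodes is $\prec1$.*

**Lemma 1.** *Whp on $\mathcal C_{\lambda_0}$, the graph is good. For every constant $K$ there is a constant $\chi$ such that whp every connected subgraph with $v\le K\log n$ nodes has fewer than $v+\chi$ arcs.*

*Proof.* On $\mathcal C_{\lambda_0}$, erasing a cycle from a walk does not decrease its weight. Some path has weight above $H$ with probability at most $H^{-s_1/s}\,n\sum_r m_{\lambda_0}(s_1)^r=o(1)$. This proves the first property.

By choosing a spanning tree, we see that the expected number of connected subgraphs with $v$ nodes and $v+\chi$ arcs is at most $C_\chi v^{2\chi}(2ec)^vn^{-\chi}$. This proves the last assertion. Taking $\chi=1$ shows that whp every connected subgraph with at most $3\ell_0+1$ nodes has at most one undirected cycle. In such a subgraph, a walk is determined by its endpoints, its length and its sense of rotation. This proves the second property. ∎

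**Lemma 2.** *Condition on the arcs and couplings of a fixed subgraph $F$ with $O(\log n)$ nodes. Consider the short walks $\omega$ for which $F\cup\omega$ is good. The expected sum of $M(\omega)$ is*

*(a) $\prec H$ over the walks that meet $F$;*

*(b) $\prec1$ over the walks that start in $F$ with an arc not in $F$;*

*(c) $\prec H/n$ over the walks that start and end in $F$ and whose last arc is not in $F$.*

*If the factors $M_e$ of the first $r$ steps are omitted, the bounds hold with an extra factor $(1+c)^r$.*

*Proof.* Read the walk step by step. Call a node or arc known if it belongs to $F$ or has already appeared. A step is *fresh* if it reaches an unknown node, *closing* if it takes an unknown arc to a known node, and a *repeat* otherwise.

A fresh step cannot be followed by a repeat. So every maximal run of repeats begins the walk or follows a closing step. Each run has weight at most $H$ and, by $(\ast)$, can be chosen in $\prec1$ ways. Walks with $k$ closing steps therefore have at most $(\log n)^{C(k+1)}$ patterns, up to the labels of the unknown nodes, with $C$ independent of $k$.

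After averaging and summing over labels, a fresh step contributes at most $m_{\lambda_0}(s)\le1$. A closing step together with the following run contributes at most $H/n$. An initial run contributes at most $H$, and a starting node outside $F$ contributes at most $n$. Since $H/n$ is a negative power of $n$, the resulting series in $k$ is dominated by its first term.

In (a), either the walk starts in $F$ or $k\ge1$. In (b), there is no initial run. In (c), we read the walk backwards, so that there is no initial run and $k\ge1$. Omitting a factor replaces $m_{\lambda_0}(s)$ by $c$ at that step and leaves the bound on runs intact. ∎

**Lemma 3.** *Whp on $\mathcal C_{\lambda_0}$, the series $h=\sum_{r\ge0}Q^r\mathbf 1$ and $g=\sum_{r\ge0}(Q^T)^r\mathbf 1$ converge, and*
$$\bar H:=\max_vh_vg_v\le n^{s/\beta+3\eta},\qquad h_j\le2\sum_{\omega\text{ short, from }j}M(\omega).\tag{A1}$$

*Proof.* Let $Y_v$ be the sum of $M(\omega)$ over the short walks through $v$. Expand $Y_v^q$ and apply Lemma 2(a) to each walk in turn, with $F$ the union of $v$ and the preceding walks. This gives $\mathbb E[Y_v^q;\text{good}]\prec H^q$ for every fixed $q$. Hence $\max_vY_v\le Hn^\eta\le n$ whp on $\mathcal C_{\lambda_0}$.

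We have $Q=\vartheta M$ with a constant $\vartheta<1$. So for some $r_1=O(\log n)$, all row and column sums of $Q^{r_1}$ are at most $1/2$. Consequently $h\le2\sum_{r<r_1}Q^r\mathbf 1$, and likewise for $g$. Multiplying gives $h_vg_v\le4(1-\vartheta)^{-2}Y_v$. ∎

## Appendix B: Weighted bounds on the powers of $A$

Set $a=h^{1/s}$. From $Qh\le h$ and (A1),
$$1\le a_j\le n^{1/\beta+3\eta},\qquad |A_{jk}|\,a_k\le\lambda a_j.\tag{B1}$$
We measure vectors with the norm
$$\|z\|_*=\|z/a\|_\infty+n^{-1/\beta}\|z\|_{s'} .$$

**Lemma 4.** *Whp on $\mathcal C_{\lambda_0}$, for all $r\ge0$ and all $z$,*
$$\|A^rz\|_*\le n^{O(\eta)}\lambda^r\,\|z/a\|_{s'}.\tag{B2}$$

*Proof.* Fix a graph and moduli $|A_{jk}|$ for which Lemmas 1 and 3 hold, and first let $r\le\Lambda\log n$. For $1/2\le\operatorname{Re}\zeta\le1$, put $W_{jk}=\operatorname{sgn}(A_{jk})Q_{jk}^\zeta$, with zero entries left zero. Regarding $h$ as a diagonal matrix, define
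$$T(\zeta)=\bar H^{-\zeta}W^rh^\zeta,\qquad \tilde T(\zeta)=h^{-\zeta}W^rh^\zeta .$$
With $1/\bar p=1-\operatorname{Re}\zeta$, we measure $T$ as an operator $\ell^{\bar p}\to\ell^{\bar p}$ and $\tilde T$ as an operator $\ell^{\bar p}\to\ell^\infty$. We need both norms at $\zeta=1/s$.

On the line $\operatorname{Re}\zeta=1$, both norms are at most one, because $Qh\le h$. This suffices in case (P).

In case (S) the signs are independent and uniform. Averaging over them, we claim that for fixed $q$, uniformly on the line $\operatorname{Re}\zeta=1/2$,
$$\mathbb E\|T\|^{2q}\prec n,\qquad \mathbb E\|\tilde T\|^{2q}\prec n.\tag{B3}$$

*Trace expansion.* Expand $\operatorname{tr}(TT^\dagger)^q$ over walks $\omega_i:j_i\to k_i$ and $\omega_i':j_{i+1}\to k_i$ of length $r$, where $1\le i\le q$ and $j_{q+1}=j_1$. A term survives averaging only if every arc is used an even number of times. The matrix $P_{jk}=Q_{jk}h_k/h_j$ has row sums at most one, and $Q(\omega)h_k=h_jP(\omega)$ for a walk $\omega:j\to k$. A surviving term is therefore at most
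$$\bar H^{-q}\prod_{i=1}^qh_{j_i}\prod_{\text{distinct arcs }e}P_e\tag{B4}$$
in modulus.

The *shape* of a term is its tuple of walks up to relabelling. The union of the walks is connected, so by Lemma 1 the tuple has a bounded number of closing steps. Encoding these steps, the starting nodes and the runs of repeats as in Lemma 2 shows that $\prec1$ shapes occur.

Fix a shape and place its nodes in the order $\omega_1,\omega_1',\omega_2,\dots$. The sums over labels are bounded as follows.

- The node $j_1$ contributes $\sum_jh_j\le n\bar H$.
- A new node reached by an arc from a placed node contributes at most one.
- If $j_{i+1}$ is already placed, its factor $h_{j_{i+1}}$ is at most $\bar H$.
- Otherwise, since $\omega_i'$ ends at a placed node, it contains a path from $j_{i+1}$ through new nodes to a placed node $v$. Place this path first. If its length is $u$, it contributes at most
$$\sum_jh_j(P^u)_{jv}=h_v\sum_j(Q^u)_{jv}\le h_vg_v\le\bar H.$$

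We discard the unused factors $P_e\le1$. Each bound is uniform in the earlier labels, so we may sum in reverse order. The total of (B4) for one shape is then at most $n$, which proves the first bound in (B3).

For the second bound, expand $(\sum_k|\tilde T_{jk}|^2)^q$ with $j$ fixed. All walks now start at $j$, each surviving term is at most $\prod_eP_e$, and each shape contributes at most one. Summing over $j$ proves (B3).

*Interpolation.* We use the Stein–Hirschman theorem [16]. For a bounded analytic matrix function on the strip, with the norms above, it states that
$$\log\|T(1/s)\|\le\int\log\|T(\zeta)\|\,d\nu(\zeta),$$
where $\nu$ is harmonic measure on the boundary as seen from $1/s$. The same holds for $\tilde T$. By Jensen's inequality, (B3) therefore holds at $\zeta=1/s$. Taking $q>1/\eta$, both norms are whp at most $n^\eta$ for all $r\le\Lambda\log n$. This is (B2) for these $r$, with $\lambda_1$ in place of $\lambda$.

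*Large powers.* In particular, $\|A^r\|_{s'\to s'}\le n^2\lambda_1^r$ for $r\le\Lambda\log n$. Choose $r_2=O(\log n)$ with $n^2\lambda_1^{r_2}\le n^{-2}\lambda^{r_2}$. Submultiplicativity and $\|z\|_*\le2\|z\|_{s'}$ then give (B2) for all $r\ge r_2$. ∎

## Appendix C: Proof of Theorem 1

Let $\mu=\lambda-d$, which may have either sign, and let $I(t)=\int_0^te^{\mu u}du$.

**Lemma 5.** *Let $N$ be admissible. There is an absolute constant $C$ such that the following holds whp on $\mathcal C_{\lambda_0}$. For every solution, with $x=\|y(0)\|_{s'}$, and as long as $xI(t)\le n^{-1/\beta-C\eta}$,*
$$\|y(t)\|_*\le n^{O(\eta)}xe^{\mu t},\qquad \|y(t)-e^{t(A-d)}y(0)\|_*\le n^{1/\beta+O(\eta)}x^2I(t)e^{\mu t}.$$

*Proof.* Whp all in- and outdegrees are at most $\log n$, and all row and column sums of $|A|$ are at most $n^\eta$. Put $\hat y=|y|+|A||y|$. By (3) and (B1),
$$\|N(y)/a\|_{s'}\le\text{const}\cdot\|\hat y/a\|_\infty\|\hat y\|_{s'}\le Gn^{1/\beta}\|y\|_*^2$$
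with $G=n^{O(\eta)}$. After enlarging $G$, Lemma 4 gives $\|e^{t(A-d)}z\|_*\le Ge^{\mu t}\|z/a\|_{s'}$. By Duhamel's formula, $\Phi(t)=e^{-\mu t}\|y(t)\|_*$ satisfies
$$\Phi(t)\le Gx+G^2n^{1/\beta}\int_0^te^{\mu u}\Phi(u)^2du .$$
By continuity, the solution exists and $\Phi\le2Gx$ as long as $4G^3n^{1/\beta}xI(t)<1$. The integral term gives the second bound. ∎

To prove Theorem 1, choose $s$ with $m_d(s)<1$ and $1/s\ge1/\alpha_d-\epsilon/8$, taking $s=1$ in case (P). Choose $\lambda<d$ with $m_\lambda(s)<1$ and $1/\beta_\lambda\le1/\beta_d+\epsilon/8$. By Hölder's inequality,
$$x\le n^{(1-1/s-1/p)_+}\|y(0)\|_p\le n^{-1/\beta_\lambda-3\epsilon/4}.$$
Since $\mu<0$, the function $I$ is bounded. For small $\eta$, Lemma 5 applies at all times and gives $\|y(t)\|_\infty\le n^{-\epsilon/2}e^{\mu t}$.

Finally,
$$\mathbb P(\mathcal C_d\setminus\mathcal C_{\lambda_0})\le\sum_{r\ge2}c^r\,\mathbb P\big(\lambda_0^r\le|J_1\cdots J_r|<d^r\big),$$
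where the $J_i$ are independent copies of $J$. The $r$th term is at most $m_{\lambda_0}(s)^r$ and vanishes as $\lambda_0\uparrow d$. The sum therefore tends to zero, uniformly in $n$. Since $\lambda$ and $\lambda_0$ can be arbitrarily close to $d$, the theorem follows. ∎

## Appendix D: Construction of the amplifier

### 1. Parameters and statement

Assume $\gamma_p>0$. Fix $\lambda>d$ close to $d$, with $\mu=\lambda-d<\min(1,d)$. From now on, $m,\alpha,\beta$ and $\Gamma$ refer to level $\lambda$.

If $1/p+1/\alpha_d<1$, fix $\tau<1$ close to one. Otherwise put $\tau=0$. Then $\beta<\infty$ or $\tau>0$, and $\tau>0$ implies $\alpha>1$. Set
$$\delta=\mu/4,\qquad \kappa=3e^\mu(d^2+17)/\lambda .$$

We next choose, in this order, a large $C_0$, a small $\theta$, a much smaller $\eta$, a large integer $L$, and large integers $L_0$ and $D$. If $\tau=0$ we take $D=1$. The constants $C,C_1,C_2,C_3$, and those in $O(\theta)$ and $O(\eta)$, do not depend on these choices. Constants $C_L$ may depend on the choices up to $L$, and $C_*$ on all of them.

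We apply Appendices A–C with $\lambda_0\ge d$, taking $s\in(\alpha,\alpha+\eta)$ in case (S) and $s=1$ in case (P). Put $R=\lceil\theta\log n\rceil$.

An *amplifier* consists of a node $o$, a set $S$, and paths $P_k$ of a common length $\ell$ from $o$ to each $k\in S$. We require that the walks of length at most $2R$ from $o$ form a tree. We use the following notation.

- $B$ is the part of this tree of depth $|j|\le R$.
- For $j$ below or equal to $i$, $\Gamma_{ij}$ is the gain of the tree path from $i$ to $j$, and $\Gamma_j=\Gamma_{oj}$.
- $\sigma_j$ is the product of the signs along the tree path from $o$ to $j$, with zero counted as positive.
- $f_j$ is the fraction of the paths $P_k$ that begin with the tree path to $j$.
- A walk from $j\in B$ to $k\in S$ is *direct* if the tree path to $j$, followed by this walk, is $P_k$. Otherwise it is *stray*.
- $X^r_{jk}$ is the sum of $\prod_e(A_e/\lambda)$ over the stray walks of length $r$ from $j$ to $k$.

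Finally, put $\hat K_j=1$ at depth $2R$. At smaller depths, put
$$\hat K_j=(d+1)\Big(1+\sum_k|A_{jk}|\hat K_k\Big)^{1/2}.\tag{D1}$$

**Lemma 6.** *Outside an event of probability at most $C_LD^{-1/2}+o(1)$, or $o(1)$ if $\tau=0$, a good graph contains an amplifier with the following properties.*

*(i) $2R\le\ell\le C\log n$, $|S|=n^{\tau+o(1)}$, and $\Gamma(P_k)=n^{1/\beta-\tau/\alpha+O(\eta)}$. If $\tau=0$, then $|S|=1$.*

*(ii) Every $j\in B\setminus\{o\}$ either has $\kappa f_j\le\delta\Gamma_j$, or has $\sigma_j=1$ and $f_j\le\Gamma_j$.*

*(iii) $|B|$ and all $\Gamma_{ij}$ in $B$ are at most $n^{O(\theta)}$, and*
$$\sum_{o=j_0\to\cdots\to j_R}\ \prod_{i=1}^R|A_{j_{i-1}j_i}|\hat K_{j_i}\le C_2^R .$$

*(iv) For all but $O(\log n)$ nodes $j\in B$, the sum of $M(\omega)$ over the short walks from $j$ is at most $n^{O(\theta)}$.*

*(v) The stray walks satisfy*
$$\sum_{j\in B}\ \sum_{r\le\Lambda\log n}\ \sum_{k\in S}|X^r_{jk}|^s\le n^{s/\beta+\max(\tau,s/\beta)-1+O(\theta)}.$$

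The rest of this appendix proves the lemma.

### 2. Blocks and seeds

Let $\xi$ be $\beta$, if this is finite, or $\alpha$, if $\tau>0$. Since $m(\xi)=1$, we can tilt the law of $J$ by the density $c|J/\lambda|^\xi$. Under the tilted law, $\log|J/\lambda|$ has finite variance and mean $m'(\xi)$. This mean is positive at $\beta$ and negative at $\alpha$.

Let $C_1$ exceed twice the tilted means of $1+|J|$. A path of $L$ arcs is a *$\xi$-block* if
$$|\log\Gamma-Lm'(\xi)|\le L^{2/3},\qquad \prod_e(1+|A_e|)\le C_1^L .$$
The tilted probability of these conditions tends to one as $L\to\infty$. Let $b_\xi$ be $c^L$ times their original probability. Undoing the tilt gives $\log b_\xi=-\xi Lm'(\xi)+O(L^{2/3})$.

For large $L$, therefore, $b_\beta<1<b_\alpha$, and every $\xi$-block has gain $b_\xi^{-1/\xi+O(\eta)}$. Its subpaths have gains between $1/C_L$ and $C_L$.

Choose $J_*>0$ with $\mathbb P(J_*\le J\le2J_*)>0$, taking $J_*>\lambda$ if $\beta<\infty$. A *seed* is a directed tree with root $o$ and two parts.

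- The *stem* is a path from $o$ consisting of $L_0$ arcs with couplings in $[J_*,2J_*]$, followed by $N_1$ consecutive $\beta$-blocks. Here $N_1$ is the largest integer with $b_\beta^{N_1}\ge n^{\eta-1}$. If $\beta=\infty$, the stem is the single node $o$, and we put $N_1=0$ and $b_\beta=1$.
- The *star* consists of $D$ arcs leaving the end of the stem, with couplings in $[J_*,2J_*]$.

The stem has gain $n^{1/\beta+O(\eta)}$. If $\beta<\infty$, its length lies between $C^{-1}\log n$ and $C\log n$, so it exceeds $2R$.

The number $Z$ of labelled seeds has mean of order $nb_\beta^{N_1}$. Placements without common arcs are independent. Suppose that two placements share a forest of $k$ arcs with $t\ge1$ components. There are at most $(\log n)^{C_*t}$ ways to overlap. The second placement loses $k+t$ free nodes and $k$ new arcs, and at most $k/L+2t$ of its blocks contain a shared arc. Hence
$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\sum_{t\ge1}\frac{(\log n)^{C_*t}}{n^t}\,\max_kb_\beta^{-k/L}\prec n^{-\eta}.$$
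Thus $Z\ge\mathbb EZ/2$ whp.

Now condition on a given placement being a seed. It suffices to bound the conditional probability that the graph is good but this seed does not extend to the required amplifier. Indeed, by Markov's inequality, the probability that $\mathbb EZ/2$ seeds fail is at most twice that conditional probability.

### 3. The feeding tree: properties (i) and (ii)

If $\tau=0$, let $S$ be the single leaf of the star.

Otherwise choose $N_2$ with $b_\alpha^{N_2}$ of order $n^\tau$. From each leaf of the star, explore $L$ generations and retain the endpoints of the $\alpha$-blocks. Repeat from the retained nodes, for $N_2$ rounds in all, and let $S$ be the last retained generation. When exploring a node, examine only its arcs to a pool of $\lfloor n-n^{(1+\tau)/2}\rfloor$ unseen nodes outside the seed.

The expected number of nodes seen is $O(n^\tau)$, so whp such a pool is always available. The retained nodes then form $D$ independent Galton–Watson processes with mean $b_\alpha[1-O(n^{-(1-\tau)/2})]$.

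Their normalized generation sizes have moments of every fixed order bounded uniformly in $n$ and in the generation. This follows from Rosenthal's inequality applied to the martingale increments. By Chebyshev's inequality, $|S|$ is within a factor two of $Db_\alpha^{N_2}$, except with probability $C_L/D+o(1)$. Together with the bounds on the gains of blocks, this proves (i).

If $\beta<\infty$, the nodes of $B$ with $f_j>0$ lie on the stem. The first $L_0$ have $\sigma_j=1$ and $\Gamma_j\ge1$. The others have $\Gamma_j\ge(J_*/\lambda)^{L_0}/C_L\ge\kappa/\delta$. This proves (ii) in this case.

If $\beta=\infty$, let $\Gamma_{\min}=e^{Lm'(\alpha)-L^{2/3}}$. Since $\alpha>1$, we have $\varrho:=b_\alpha\Gamma_{\min}>1$. Choose $q\ge2$ with $\varrho^q>b_\alpha$. Write the number of leaves below a retained node $j$ of generation $i$ as $V_jb_\alpha^{N_2-i}$. Then
$$\mathbb E\sum_j(V_j\varrho^{-i})^q\le C_LD\sum_i(b_\alpha\varrho^{-q})^i\le C_LD .$$
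So all $V_j\varrho^{-i}$ are at most $D^{3/4}$, except with probability $C_LD^{-1/2}$. This gives $f_j/\Gamma_j\le C_LD^{-1/4}$ at the retained nodes, and hence also inside the blocks. Property (ii) follows for large $D$.

### 4. The neighbourhood of the root: property (iii)

Dominate the exploration from $o$ by a random tree. This tree contains the seed, and each of its nodes has an independent $\mathrm{Bin}(n,c/n)$ number of additional children. Its first $2R$ generations have expected size $n^{O(\theta)}$. So whp no new arc reaches a visited node or the seed, and the neighbourhood is a tree.

By Jensen's inequality and induction in (D1), $\mathbb E\hat K_j\le C$ off the seed and $\mathbb E\hat K_j\le C_*$ on it. For a path $j_0,\dots,j_R$, put
$$\Xi_i=1+\sum_{k\ne j_{i+1}}|A_{j_ik}|\hat K_k,$$
with no term excluded at $i=R$. Then $\hat K_{j_R}^2=(d+1)^2\Xi_R$, and for $i<R$,
$$\hat K_{j_i}^2\le(d+1)^2\,\Xi_i\,(1+|A_{j_ij_{i+1}}|)\,\hat K_{j_{i+1}} .$$
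Multiplying these inequalities gives
$$\prod_{i=1}^R|A_{j_{i-1}j_i}|\hat K_{j_i}\le\prod_{i=1}^R(d+1)^2\,\Xi_i\,(1+|A_{j_{i-1}j_i}|)^2 .$$

Given the seed and the path, the $\Xi_i$ are independent. Their means are at most $C$, except for at most two that involve a branch of the seed and have mean at most $C_*$. The seed arcs of the path satisfy $\prod_e(1+|A_e|)\le C_*C_1^R$. The sum of the right side over paths therefore has mean at most $C_*C^R$, and Markov's inequality gives the displayed bound in (iii).

The same calculation without the $\Xi_i$ bounds $\sum_{j\in B}\prod_{e\in o\to j}(1+|A_e|)$ by $n^{O(\theta)}$. This gives the rest of (iii).

### 5. Stray walks: properties (iv) and (v)

For $j\in B$ off the seed, extend a walk from $j$ backwards along the tree until it reaches the seed. The result is a walk as in Lemma 2(b), with at most $R$ factors omitted. That lemma and Markov's inequality give (iv).

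For (v), first condition on the graph and the moduli, which determine $B$ and the paths $P_k$. We claim that on a good graph
$$\mathbb E_{\rm signs}|X^r_{jk}|^s\prec\sum_{\omega:j\to k\text{ stray, of length }r}\Gamma(\omega)^s.\tag{D2}$$
In case (P) this is immediate. In case (S), the seed fixes a bounded number of signs, which costs a constant factor. We may therefore take all signs uniform.

A pair of stray walks $\omega,\omega'$ contributes to the second moment only if every arc is used an even number of times. Halve these multiplicities. By Euler's theorem, we obtain those of a walk $\omega'':j\to k$ of length $r$, with $\Gamma(\omega'')^2=\Gamma(\omega)\Gamma(\omega')$.

This walk is stray, since otherwise it would be a path and $\omega$ would coincide with it. By $(\ast)$, it arises from $\prec1$ pairs. Hence $\mathbb E_{\rm signs}|X^r_{jk}|^2\prec\sum\Gamma(\omega)^2$, and (D2) follows because $s\le2$.

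We now average the right side of (D2). Bound the sum over $k\in S$ by the sum over all paths of $N_2$ consecutive $\alpha$-blocks that start at a leaf of the star and otherwise avoid the seed, with $N_2=0$ if $\tau=0$. Their expected number is at most $C_*n^\tau$.

Condition on one such path, ending at $k$, and let $F$ be its union with the seed. Every final segment of the resulting path $P_k$ satisfies
$$\Gamma^s\le n^{O(\eta)}\max(1,n^{s/\beta-\tau}),$$
because $\alpha$-blocks have gain below one and initial segments of the stem have gain at least $1/C_L$.

A stray walk, preceded by the tree path from $o$, is a walk from $o$ to $k$ other than $P_k$. It therefore uses an arc outside $F$. Cut it after the last such arc. The second piece is a final segment of $P_k$. The first is as in Lemma 2(c), with at most $R$ factors omitted. Since $\Gamma^s\le M$, the expected total on good graphs is
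$$\prec n^{\tau+O(\eta)}\max(1,n^{s/\beta-\tau})\,(1+c)^R\,H/n .$$
Markov's inequality proves (v). ∎

## Appendix E: Proof of Theorem 2

If $\gamma_p=0$, choose a node without inputs, which exists whp, and start it at $2d$. It blows up.

Otherwise take the amplifier of Lemma 6, and put
$$T=\ell/\lambda,\qquad U=R/C_0,\qquad T_1=T-U,\qquad \Pi_r(t)=e^{-\lambda t}(\lambda t)^r/r! .$$
Let $y(0)$ vanish outside $S$. For $k\in S$, let $\sigma(P_k)$ be the product of the signs along $P_k$, and set
$$y_k(0)=\sigma(P_k)\,\frac{\kappa\sqrt\ell\;e^{-\mu T+\delta U}}{|S|\,\Gamma(P_k)} .$$
By (i),
$$\|y(0)\|_p\le n^{-1/\beta-\tau(1-1/p-1/\alpha)+O(\eta)} .$$
This is at most $\min(1,n^{-\gamma_p+\epsilon})$ when $\lambda$ is close to $d$, a nonzero $\tau$ is close to one, and $\eta$ is small.

We follow the solution by linearization until $T_1$, and by comparison from $T_1$ to $T$. For $j\in B$, define
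$$u_j(t)=\kappa\sqrt\ell\;e^{-3\delta(T-t)}\,\frac{f_j}{\Gamma_j}\,\Pi_{\ell-|j|}(t),\qquad e_j=u_j-\sigma_jy_j,$$
with $u_j=0$ if $f_j=0$. For $|j|<R$, the fraction $f_j$ is the sum of the $f_k$ over the children of $j$. Hence
$$\partial_tu_j=-(d+\delta)u_j+\sum_k|A_{jk}|u_k.\tag{E1}$$
Since $\Pi_r\le(2\pi r)^{-1/2}$ and $R\le\ell/2$, we also have $u_j\le\kappa f_j/\Gamma_j$ for $t\le T$.

### 1. The linear stage

We claim that, uniformly in $i\in B$,
$$e^{5\delta U}\sum_j\Gamma_{ij}|e_j(T_1)|\to0,\tag{E2}$$
where $j$ runs over $i$ and its descendants in $B$.

Let $x=\|y(0)\|_{s'}$. By (i) and the choice of $s$,
$$xe^{\mu T_1}\le n^{-1/\beta+O(\eta)}e^{-3\delta U}.$$
As $\eta\ll\theta/C_0$, Lemma 5 applies up to $T_1$. The nonlinear error $z=y(T_1)-e^{T_1(A-d)}y(0)$ therefore satisfies
$$\|z\|_*\le n^{-1/\beta+O(\eta)}e^{-6\delta U}.$$

If $\beta=\infty$, we use Hölder's inequality and $\sum_j\Gamma_{ij}^s\le h_i$. If $\beta<\infty$, we use $|z_j|\le a_j\|z\|_*$. The exceptional nodes in (iv) then satisfy $\Gamma_{ij}a_j\le a_i$ by (B1). The other nodes contribute $\sum_j\Gamma_{ij}a_j\le n^{O(\theta)}\le n^{1/\beta}$, by (iii), (iv) and (A1). In both cases,
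$$\sum_j\Gamma_{ij}|z_j|\le n^{O(\eta)}e^{-6\delta U},$$
which is negligible in (E2).

The linear solution at $T_1$ is $e^{\mu T_1}\sum_r\Pi_r(T_1)(A/\lambda)^ry(0)$. At a node $j\in B$, the direct walks contribute exactly $\sigma_ju_j(T_1)$. By Lemma 4 and the Poisson tail bound, the terms with $r>\Lambda\log n$ contribute at most $1/n$. By (v) and Hölder's inequality, the short stray walks contribute at most
$$n^{-[1-\max(\tau,s/\beta)]/s+O(\theta)} .$$
The bracket is bounded below by a positive constant independent of $\theta$. For small $\theta$, these two errors remain negligible after multiplication by $e^{5\delta U}\sum_j\Gamma_{ij}\le n^{O(\theta)}$. This proves (E2).

### 2. A bound obeyed by bounded solutions

Suppose, for a contradiction, that the solution is bounded and hence global. Put
$$K_j=\max\big(1,\sup_t|y_j(t)|\big),\qquad I_j=\sum_k|A_{jk}|K_k .$$
Then $\partial_ty_j\ge y_j^2-dy_j-I_j$. So $y_j$ cannot fall below $-\max(1,\sqrt{I_j})$, and it would blow up if it exceeded $d+\sqrt{I_j}$. Thus
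$$K_j\le(d+1)(1+I_j)^{1/2}.$$
The row sums of $|A|$ are at most $n^\eta$, so taking the maximum over $j$ gives $\max_jK_j\le n$. Comparison with (D1), by induction from depth $2R$, gives
$$K_j\le n^{2^{|j|-2R}}\hat K_j\le2\hat K_j\qquad(j\in B).\tag{E3}$$

### 3. The nonlinear stage

Let $1\le|j|<R$ and $T_1\le t\le T$. Subtracting the equation for $\sigma_jy_j$ from (E1) gives
$$\partial_te_j=-d\,e_j-\delta u_j+\sum_k|A_{jk}|e_k-\sigma_jy_j^2 .$$
By (ii), either $\sigma_j=1$ or $u_j\le\delta$. In both cases, $-\sigma_jy_j^2\le\delta(u_j+e_j)$ whenever $0\le e_j\le\delta$. Therefore
$$\partial_te_j\le-(d-\delta)e_j+\sum_k|A_{jk}|e_k\qquad\text{whenever }0\le e_j\le\delta.\tag{E4}$$

Let $\phi\ge0$ solve the corresponding linear equation on the tree $B$, with $\phi_j(T_1)=|e_j(T_1)|$ and no inputs at depth $R$. Explicitly,
$$\phi_i(T_1+t)=e^{5\delta t}\sum_j\Pi_{|j|-|i|}(t)\,\Gamma_{ij}|e_j(T_1)| .$$
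By (E2), both $\max_i\phi_i$ and $\sum_k|A_{ok}|\phi_k$ tend to zero uniformly on $[T_1,T]$.

It remains to control the influence of nodes outside $B$. Put
$$w_j=(e_j-\phi_j)_+,\qquad \psi_j=\min(w_j,\delta/2).$$
For $j\ne o$, property (ii) and (E3) give $w_j\le\kappa+2\hat K_j$, and hence $w_j\le C_3\hat K_j\psi_j$.

The function $\psi_j$ is Lipschitz and vanishes at $T_1$. Its derivative is zero almost everywhere outside the set where $0<w_j<\delta/2$, and on that set (E4) applies. Consequently, for $1\le|j|<R$,
$$\psi_j(t)\le C_3\int_{T_1}^t\sum_k|A_{jk}|\hat K_k\psi_k(t')\,dt' .$$
Iterate down to depth $R$, where $\psi\le1$, and use (iii). This yields
$$\sum_k|A_{ok}|w_k(t)\le(C_2C_3)^R\,\frac{U^{R-1}}{(R-1)!}\longrightarrow0,$$
provided $C_0>eC_2C_3$.

The input to the root on $[T-1,T]$ therefore satisfies
$$\sum_kA_{ok}y_k\ge\sum_k|A_{ok}|u_k-o(1)=\lambda\kappa\sqrt\ell\,e^{-3\delta(T-t)}\Pi_{\ell-1}(t)-o(1).$$
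On this interval, $\sqrt\ell\,\Pi_{\ell-1}(t)\to(2\pi)^{-1/2}>1/3$. By the choice of $\kappa$, the input is at least $d^2+16$. Thus
$$\partial_ty_o\ge(y_o-d/2)^2+16\qquad\text{on }[T-1,T].$$
No finite function satisfies this inequality on an interval longer than $\pi/4$. This contradicts boundedness.

The failure probability in Lemma 6 is $o(1)$ if $\tau=0$, and otherwise can be made arbitrarily small by increasing $D$. If $1/p+1/\alpha_d\ge1$, then $\tau=0$ and $S$ is a single node. This proves Theorem 2. ∎
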